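\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_T}

\title{Online Frank-Wolfe with Strongly Convex Losses: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free methods for online learning access the feasible set through linear optimization, which is often much cheaper than projection. Garber and Kretzu, and independently Wan and Zhang, showed that Online Frank-Wolfe (OFW) with line-search has regret $O(T^{2/3})$ on $T$ strongly convex losses. Their proofs bound the optimization error of every iterate by induction. We give a short proof that needs no such bound. The regret is controlled by a single number, which is at most a sum of distances and at least a weighted sum of the fourth powers of the same distances. H\"older's inequality then gives the rate. This proves the theorem of Garber and Kretzu for the same algorithm, with smaller constants, without the logarithmic term, and for every value of the regularization parameter. The argument also extends to bandit feedback.
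\end{abstract}

\section{INTRODUCTION}

For many feasible sets that arise in machine learning, such as nuclear norm balls and combinatorial polytopes, minimizing a linear function is far cheaper than computing a projection. The Frank-Wolfe method \cite{FW56,Jaggi13} requires only the cheaper operation. Hazan and Kale \cite{HK12} brought it to online learning with the Online Frank-Wolfe method (OFW), which on each round takes one Frank-Wolfe step on the objective of Regularized Follow the Leader (RFTL). For convex losses OFW has regret $O(T^{3/4})$ over $T$ rounds. This rate was recently shown to be the best dimension-free guarantee possible with one linear optimization step per round \cite{Aggarwal26,Sinha26,WGKT26b}.

Strong convexity of the losses allows for a faster rate. Garber and Kretzu \cite{GK21} and, concurrently, Wan and Zhang \cite{WZ21} proved an $O(T^{2/3})$ bound for OFW with line-search, applied to the quadratic surrogate losses used in \cite{GH16}. Both analyses follow the plan of \cite{HK12}. They bound the regret of the exact RFTL minimizers, show that consecutive minimizers are close, and prove by induction that the $t$th iterate minimizes the RFTL objective up to an error $O(t^{1/3})$. The induction is the hard part. Its hypothesis has to be guessed along with its constant, and in \cite{GK21} its step splits into three cases and restricts the regularization parameter.

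For losses that are only convex, Weibel, Gaillard, Koolen and Taylor \cite{WGKT26a} replaced the induction with a potential function, which tracks the squared distance from the iterate to the RFTL minimizer. They treat predetermined step-sizes. Their one-step inequality was found by semidefinite programming, and its proof ends with the verification of a sum of squares.

\begin{table}[htb]\renewcommand{\arraystretch}{1.4}
\centering\small
\caption{Analyses of OFW with line-search for $\alpha$-strongly convex losses. Here $G$ bounds the subgradients, $R$ is the radius of the feasible set, and $L=G+2R\alpha$.}
\label{table:compare}
\smallskip
\begin{tabular}{|c|c|c|c|c|}\hline
REFERENCE & PARAMETER $T_0$ & ERROR INDUCTION? & $\ln T$ TERM? & FACTOR OF $T^{2/3}$\\ \hline
\cite{GK21} & tuned & yes & yes & at least $4GL/\alpha$\\ \hline
\cite{WZ21} & $0$ & yes & yes & $6\sqrt2\,L^2/\alpha$\\ \hline
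Thm.~\ref{thm:main} & any & no & no & at most $GL/\alpha$\\ \hline
\end{tabular}
\end{table}

In this work we prove the main theorem of \cite{GK21} using two telescoping sums and H\"older's inequality. The proof has no induction hypothesis and no cases. It uses neither the closeness of consecutive minimizers nor a Lipschitz bound for the surrogate losses. The resulting bound is also sharper, see Table~\ref{table:compare}.

The idea is to shift each surrogate loss so that it vanishes at the point just played. A new loss then leaves the RFTL value of the current iterate unchanged, so this value moves only through Frank-Wolfe steps. Suppose the iterate is at distance $d$ from the new minimizer. On this round the minimal value falls by at most $Gd$, while the value of the iterate falls by at least a multiple of $td^4$. The two values start out equal, and the value of the iterate can never pass below the minimum. Hence on average $td^4\lesssim d$, that is $d\lesssim t^{-1/3}$, and these distances sum to $O(T^{2/3})$.

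Each of the two sums is of a familiar kind. Telescoping the minimal values is the standard analysis of follow-the-leader methods \cite{KV05,McMahan17,Orabona19}. Summing the progress of Frank-Wolfe steps is used in offline optimization \cite{LJ16}, and for counting oracle calls in \cite{GK20,GK21}. What we add, and have not seen in earlier work, is the observation that the two sums bound the same quantity from opposite sides, and that this alone bounds the regret.

\section{PRELIMINARIES}

\subsection{Online Convex Optimization}

Let $\ball^n$ and $\mS^n$ be the Euclidean unit ball and unit sphere in $\reals^n$. The feasible set $\mK\subseteq R\ball^n$ is convex and compact, so its diameter is at most $2R$. On each round $t=1,\dots,T$ the learner plays $\x_t\in\mK$, pays $f_t(\x_t)$, and receives a subgradient $\nabla_t\in\partial f_t(\x_t)$. We assume that $\|\nabla_t\|\le G$. The regret is
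\[
\Reg:=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\mK}\sum_{t=1}^T f_t(\x).
\]

\subsection{Strong Convexity And Quadratic Functions}

If $f_t$ is $\alpha$-strongly convex over $\mK$, then by definition, for all $\x\in\mK$,
\begin{equation}\label{eq:sc}
f_t(\x)\ge f_t(\x_t)+g_t(\x),\qquad\text{where}\quad g_t(\x):=\nabla_t^\top(\x-\x_t)+\frac{\alpha}{2}\|\x-\x_t\|^2 .
\end{equation}
We call $g_t$ the surrogate loss. Note that $g_t(\x_t)=0$.

Let $F$ be a quadratic function with Hessian $\beta I$, $\beta>0$, and let $\x^*$ minimize it over $\mK$. Then $\nabla F(\x)=\nabla F(\x^*)+\beta(\x-\x^*)$, and $\nabla F(\x^*)^\top(\x-\x^*)\ge0$ for $\x\in\mK$ by optimality. Thus, for all $\x\in\mK$,
\begin{equation}\label{eq:quad}
\nabla F(\x)^\top(\x-\x^*)\ge\beta\|\x-\x^*\|^2 .
\end{equation}

\section{FULL-INFORMATION SETTING}\label{sec:full}

Algorithm~\ref{alg:ofw} is Algorithm~1 of \cite{GK21}. Our functions $F_t$ differ from theirs by additive constants, which have no effect on the iterates.

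\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{$T$, $\alpha$, $T_0$}
choose any $\x_1\in\mK$ and let $F_1(\x):=\frac{\alpha T_0}{2}\|\x-\x_1\|^2$\;
\For{$t=1,\dots,T$}{
play $\x_t$ and receive $\nabla_t$\;
$F_{t+1}:=F_t+g_t$, with $g_t$ as in Eq.~\eqref{eq:sc}\;
$\bv_t\in\argmin_{\x\in\mK}\nabla F_{t+1}(\x_t)^\top\x$\;
$\sigma_t\in\argmin_{\sigma\in[0,1]}F_{t+1}(\x_t+\sigma(\bv_t-\x_t))$\;
$\x_{t+1}:=\x_t+\sigma_t(\bv_t-\x_t)$\;
}
\caption{Online Frank-Wolfe with line-search \cite{HK12,GK21,WZ21}}\label{alg:ofw}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the losses be $\alpha$-strongly convex, $\alpha>0$. For every $T_0\ge0$, Algorithm~\ref{alg:ofw} calls the linear optimization oracle once per round and satisfies
\begin{equation}\label{eq:main}
\Reg\le 2\alpha R^2T_0+3\left(\frac{G^4R^2}{\alpha}\right)^{1/3}T^{2/3}.
\end{equation}
In particular, let $L=G+2R\alpha$ and $T_0=\max\big\{1,\frac{2L\sqrt b}{\alpha R^2}\big\}$, where $0\le b\le\max\big\{2(\frac{L}{\alpha})^2,(\frac{64LR^2}{\alpha})^{2/3}\big\}$. Then
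\begin{equation}\label{eq:tuned}
\Reg\le 2\alpha R^2+4\sqrt2\,\frac{L^2}{\alpha}+16\frac{L^{4/3}R^{2/3}}{\alpha^{1/3}}+\frac{GL}{\alpha}T^{2/3}.
\end{equation}
\end{theorem}

Eq.~\eqref{eq:tuned} implies, term by term, the bound in Theorem~1 of \cite{GK21}, which is
\begin{equation}\label{eq:GK}
\Reg\le 2\alpha R^2+10\frac{L^2}{\alpha}+16\frac{L^{4/3}R^{2/3}}{\alpha^{1/3}}+4\frac{GL}{\alpha}T^{2/3}
+8\sqrt2\,\frac{L^{1/3}R^{2/3}}{\alpha^{1/3}}T^{2/3}+4\frac{L^2}{\alpha}\ln T .
\end{equation}
The largest $b$ allowed above is the one for which \cite{GK21} prove Eq.~\eqref{eq:GK}. The formula for $b$ in their theorem statement has a misprint, see Appendix~\ref{app:b}. The choice $T_0=0$ gives the algorithm of \cite{WZ21}.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\x_t^*$ minimize $F_t$ over $\mK$, with $\x_1^*=\x_1$, and define
\[
\beta_t:=\alpha(t+T_0),\qquad d_t:=\|\x_t-\x_{t+1}^*\|,\qquad S:=-F_{T+1}(\x_{T+1}^*).
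\]
Note that $F_{t+1}$ has Hessian $\beta_tI$ and that $F_1(\x_1)=0$. We first bound $S$ from above by following the values of the minimizers.

\begin{lemma}\label{lem:upper}
It holds that $S\le G\sum_{t=1}^T d_t$.
\end{lemma}

\begin{proof}
Since $F_t(\x_t^*)\le F_t(\x_{t+1}^*)$, we have
\[
F_t(\x_t^*)-F_{t+1}(\x_{t+1}^*)\le-g_t(\x_{t+1}^*)\le\nabla_t^\top(\x_t-\x_{t+1}^*)\le Gd_t .
\]
The left-hand sides sum to $S$.
\end{proof}

Next we bound $S$ from below by following the values of the iterates.

\begin{lemma}\label{lem:lower}
It holds that $\sum_{t=1}^T\beta_td_t^4\le 8R^2S$.
\end{lemma}

\begin{proof}
By the choice of $\bv_t$ and Eq.~\eqref{eq:quad},
\[
\nabla F_{t+1}(\x_t)^\top(\x_t-\bv_t)\ge\nabla F_{t+1}(\x_t)^\top(\x_t-\x_{t+1}^*)\ge\beta_td_t^2 .
\]
The line-search does at least as well as the step-size $\sigma=d_t^2/(2R)^2\in[0,1]$. Also, $F_t(\x_t)=F_{t+1}(\x_t)$ because $g_t(\x_t)=0$. Expanding the quadratic $F_{t+1}$ around $\x_t$ therefore gives
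\[
F_t(\x_t)-F_{t+1}(\x_{t+1})\ge\sigma\beta_td_t^2-\frac{\beta_t}{2}\sigma^2(2R)^2=\frac{\beta_td_t^4}{8R^2}.
\]
The left-hand sides sum to $-F_{T+1}(\x_{T+1})$, which is at most $S$.
\end{proof}

It remains to compare the two bounds.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Eq.~\eqref{eq:sc}, for every $\x\in\mK$,
\begin{equation}\label{eq:regS}
\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x)\big)\le-\sum_{t=1}^Tg_t(\x)=F_1(\x)-F_{T+1}(\x)\le2\alpha R^2T_0+S .
\end{equation}
Let $B:=2(G^4R^2)^{1/3}\sum_{t=1}^T\beta_t^{-1/3}$. By H\"older's inequality and Lemma~\ref{lem:lower}, which also shows that $S\ge0$,
\begin{equation}\label{eq:holder}
G\sum_{t=1}^Td_t\le G\Big(\sum_{t=1}^T\beta_td_t^4\Big)^{1/4}\Big(\sum_{t=1}^T\beta_t^{-1/3}\Big)^{3/4}\le S^{1/4}B^{3/4}.
\end{equation}
Lemma~\ref{lem:upper} now gives $S\le S^{1/4}B^{3/4}$, that is, $S\le B$. Since $\beta_t\ge\alpha t$ and $\sum_{t=1}^Tt^{-1/3}\le\frac32T^{2/3}$, we have $B\le3(G^4R^2/\alpha)^{1/3}T^{2/3}$. This proves Eq.~\eqref{eq:main}.

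To obtain Eq.~\eqref{eq:tuned}, substitute the bound on $b$ into $2\alpha R^2T_0\le2\alpha R^2+4L\sqrt b$, and note that $3(G^4R^2/\alpha)^{1/3}=\frac{G}{\alpha}\cdot3(G\cdot R\alpha\cdot R\alpha)^{1/3}\le\frac{GL}{\alpha}$ by the AM-GM inequality.
\end{proof}

\section{BANDIT SETTING}

The proof of the main theorem is complete. This section gives a further use of it, based on the fact that Lemma~\ref{lem:lower} and Eq.~\eqref{eq:holder} hold for arbitrary vectors $\nabla_t$, however large.

In the bandit setting the learner sees only the loss of the point played. As in \cite{GK21}, the losses are fixed in advance, are $G$-Lipschitz and satisfy $|f_t|\le M$ over $\mK$, and $r\ball^n\subseteq\mK$ for some $r>0$. For $0<\delta<r$ let $\mK_\delta:=(1-\delta/r)\mK$, so that $\mK_\delta+\delta\ball^n\subseteq\mK$. Let $\hat f_t(\x):=\E_{\bu\sim\ball^n}[f_t(\x+\delta\bu)]$, where $\bu$ is uniform. We use the following standard facts.

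\begin{lemma}[see \cite{FKM05,HazanBook}]\label{lem:smooth}
If $f_t$ is $\alpha$-strongly convex and $G$-Lipschitz over $\mK$, then $\hat f_t$ is $\alpha$-strongly convex and differentiable over $\mK_\delta$, and for all $\x\in\mK_\delta$,
\[
|\hat f_t(\x)-f_t(\x)|\le\delta G,\qquad\|\nabla\hat f_t(\x)\|\le G,\qquad
\nabla\hat f_t(\x)=\E_{\bu\sim\mS^n}\Big[\frac n\delta f_t(\x+\delta\bu)\bu\Big].
\]
\end{lemma}

The bandit algorithms of \cite{GK20,GK21} group the rounds into blocks and run an inner Frank-Wolfe loop in each block. The next theorem concerns a different algorithm, and shows that the $\tilde O(T^{2/3})$ rate of \cite{GK21} is attained without blocks.

\begin{theorem}\label{thm:bandit}
Let the losses be $\alpha$-strongly convex, $\alpha>0$. Run Algorithm~\ref{alg:ofw} over $\mK_\delta$ with $T_0=1$, except that on round $t$ the learner draws $\bu_t\sim\mS^n$ independently, plays $\y_t=\x_t+\delta\bu_t$, and sets $\nabla_t=\frac n\delta f_t(\y_t)\bu_t$. Then the regret of $\y_1,\dots,\y_T$ satisfies
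\[
\E[\Reg]\le2\alpha R^2+3\left(\frac{G^4R^2}{\alpha}\right)^{1/3}T^{2/3}+\frac{4GR}{r}\delta T+\frac{2(nM)^2}{3\alpha\delta^2}(1+\ln T).
\]
In particular, if $\delta=\big(\frac{r(nM)^2(1+\ln T)}{\alpha GRT}\big)^{1/3}<r$, then $\E[\Reg]=O\big((nT)^{2/3}(1+\ln T)^{1/3}\big)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:bandit}}

We keep the notation of Section~\ref{sec:full}, with $\mK_\delta$ in place of $\mK$. The following lemma takes the role of Lemma~\ref{lem:upper}.

\begin{lemma}\label{lem:noisy}
It holds that $\E[S]\le\E\big[G\sum_{t=1}^Td_t\big]+V$, where $V:=\frac{(nM)^2}{2\alpha\delta^2}(1+\ln T)$.
\end{lemma}

\begin{proof}
Let $\bxi_t:=\nabla_t-\nabla\hat f_t(\x_t)$. Since $F_t$ has Hessian $\alpha tI$, we have $F_t(\x_t^*)\le F_t(\x_{t+1}^*)-\frac{\alpha t}{2}\|\x_t^*-\x_{t+1}^*\|^2$. Using $\|\nabla\hat f_t(\x_t)\|\le G$ and then completing the square,
\begin{align*}
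F_t(\x_t^*)-F_{t+1}(\x_{t+1}^*)&\le Gd_t+\bxi_t^\top(\x_t-\x_{t+1}^*)-\frac{\alpha t}{2}\|\x_t^*-\x_{t+1}^*\|^2\\
&\le Gd_t+\bxi_t^\top(\x_t-\x_t^*)+\frac{\|\bxi_t\|^2}{2\alpha t}.
\end{align*}
Given $\bu_1,\dots,\bu_{t-1}$, the points $\x_t,\x_t^*$ are fixed and $\bxi_t$ has mean zero. Hence the middle term has mean zero and $\E\|\bxi_t\|^2\le\E\|\nabla_t\|^2\le(nM/\delta)^2$. Taking expectations and summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bandit}]
By Eq.~\eqref{eq:holder} and the AM-GM inequality, $G\sum_td_t\le\frac14S+\frac34B$ on every run. As $S$ is bounded, Lemma~\ref{lem:noisy} yields $\E[S]\le B+\frac43V$.

Let $\x^*$ minimize $\sum_tf_t$ over $\mK$, and let $\tilde\x=(1-\delta/r)\x^*\in\mK_\delta$. Neither point is random. By the Lipschitz property and Lemma~\ref{lem:smooth},
\[
\E[f_t(\y_t)-f_t(\x^*)]\le\E[\hat f_t(\x_t)-\hat f_t(\tilde\x)]+\Big(3+\frac Rr\Big)\delta G\le-\E[g_t(\tilde\x)]+\frac{4GR}{r}\delta .
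\]
As in Eq.~\eqref{eq:regS}, $-\sum_tg_t(\tilde\x)\le2\alpha R^2+S$. Summing over $t$ and using the bounds on $\E[S]$ and $B$ gives the theorem.
\end{proof}

\section{DISCUSSION}

We have shown that the $O(T^{2/3})$ regret of OFW follows from comparing the total decrease of the minimal RFTL value with the total progress of the Frank-Wolfe steps. Strong convexity serves only to make the curvatures $\beta_t$ grow. For convex losses, take linear surrogates and $F_1(\x)=\frac\beta2\|\x-\x_1\|^2$. The same proof, with $\beta_t=\beta$, gives $\Reg\le2\beta R^2+2(G^4R^2/\beta)^{1/3}T$. For $\beta=\frac GR(T/3)^{3/4}$ this equals $\frac{4}{3^{3/4}}G(2R)T^{3/4}$, which is exactly the bound that \cite{WGKT26a} obtain for an optimized fixed step-size.

The argument can also be read as a potential proof. Adding the per-round inequalities of Lemmas~\ref{lem:upper} and~\ref{lem:lower} with weights $\frac43$ and $\frac13$ bounds the increments of $-F_t(\x_t^*)+\frac13\big(F_t(\x_t)-F_t(\x_t^*)\big)$. For linear losses this function belongs to the family of potentials explored in \cite[Eq.~(7)]{WGKT26a}, from which those authors select the squared distance rather than the optimality gap. We do not address whether the dependence on $G$, $R$ and $\alpha$ in Eq.~\eqref{eq:main} is optimal.

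\appendix

\section{THE PARAMETER $b$}\label{app:b}

In the arXiv version of \cite{GK21}, both Lemma~6 and the proof of Theorem~1 use
\[
b=\max\big\{2(L/\alpha)^2,\ (64LR^2/\alpha)^{2/3}\big\}.
\]
The statement of their Theorem~1 instead prints $b=\max\{(L/\alpha)^2,\ 32LR^2/\alpha\}$, without the exponent $2/3$. Eq.~\eqref{eq:tuned} covers the value used in their proof, and also the printed value once the exponent is restored. Eq.~\eqref{eq:main} holds under every reading.

Without the exponent, Eq.~\eqref{eq:GK} is false in general. Take $\mK=[-R,R]$ with $R\ge1$, $f_t(x)=x^2/2$ and $x_1=R$. Then $\alpha=1$, $G=R$, $L=3R$, and the printed $b$ gives $T_0=6\sqrt{96R}$. Up to a constant, $F_{t+1}(x)=\frac t2x^2+\frac{T_0}{2}(x-R)^2$. In one dimension a Frank-Wolfe step with line-search reaches the exact minimizer, so $x_{t+1}=RT_0/(t+T_0)$. For $T=\lfloor T_0\rfloor$ every point played is at least $R/2$, and thus $\Reg\ge R^2T/8$. The right-hand side of Eq.~\eqref{eq:GK} is at most an absolute constant times $R^2T^{2/3}$. This is smaller than $R^2T/8$ once $R$, and with it $T$, is large enough.

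\end{document}
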